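\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^{n}}
\newcommand{\Spsd}{\mathbb{S}^{n}_{+}}
\newcommand{\Spp}{\mathbb{S}^{n}_{++}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\range}{\operatorname{\mathcal R}}
\newcommand{\Null}{\operatorname{\mathcal N}}
\newcommand{\barr}{\operatorname{bar}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\huge Convex Constraints That Permit Covariance Steering over Every Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The state covariance of a controllable linear stochastic system can be
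steered between any two positive-definite values over any horizon. We
determine which open convex sets can replace the positive-definite cone in
this statement. The answer applies to every finite-dimensional linear
time-invariant system with unconstrained input and an open convex state
constraint: a finite recursion on subspaces must end at zero. If it does, a
global analytic flat output parametrizes all smooth constrained
trajectories by unconstrained functions. If it does not, a speed limit
holds, and the recursion identifies exactly which transfers between
admissible equilibria can be made arbitrarily fast. For covariances with
bounded output variances, the test becomes a rank condition on the
Rosenbrock matrix. For a controllable single-input pair and an arbitrary
open convex set of covariances, it becomes a high-frequency sign condition
that is checked one linear inequality at a time.
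\end{abstract}

\section{Introduction}

Covariance control treats the second moments of a stochastic system as the
quantity to be regulated. Its stationary form goes back to Hotz and Skelton
\cite{HS}, and its finite-horizon form to Chen, Georgiou, and Pavon
\cite{CGP1,CGP2}. The finite-horizon theory rests on the differential
Lyapunov system
\begin{equation}
  \dot\Sigma=A\Sigma+\Sigma A\T+BU\T+UB\T+Q,
  \label{eq:lyap}
\end{equation}
where $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, and $Q\succeq0$ are
constant and $U(t)\in\R^{n\times m}$ is the control. We write $\Sn$,
$\Spsd$, and $\Spp$ for the symmetric, positive-semidefinite, and
positive-definite matrices. A solution in $\Spp$ is realized by the
feedback gain $U\T\Sigma^{-1}$.

According to \cite[Theorem~3]{CGP2}, if $(A,B)$ is controllable, then any
two points of $\Spp$ can be joined within $\Spp$, over any horizon, by a
smooth control. A recent addendum \cite{Add} completes the proof by an
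induction that carries endpoint jets of the control through successive
Schur complements. Another route passes through controllability of the
state-transition matrix \cite{AG}, and time-varying systems are treated in
\cite{LT}.

The conclusion is remarkable, since it says that confining the state of a
linear system to a pointed cone costs no time. It is also fragile. For the
double integrator, $\dot\Sigma_{11}=2\Sigma_{12}+Q_{11}$, so an upper bound
on the velocity variance $\Sigma_{22}$ limits the rate at which
$\Sigma_{11}$ can change. An upper bound on $\Sigma_{11}$, as we shall see,
limits nothing. We therefore ask: \emph{which convex sets can take the
place of $\Spp$ in the theorem?} We show that the induction of \cite{Add}
has a counterpart for every open convex set, and that the conclusion fails
whenever this induction stalls.

Controllability under state constraints has a substantial literature.
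Krastanov and Veliov \cite{KV,Kr} obtained necessary and sufficient
conditions for small-time controllability at the origin under conic
constraints. Heemels and Camlibel \cite{HC} treated free terminal time under
a right-invertibility assumption, and discrete-time systems are studied in
\cite{KC}. Closest to our question, Loh\'eac, Tr\'elat, and Zuazua
\cite{LTZ} showed that even a unilateral state constraint can force a
positive minimal time, and analyzed the phenomenon through the Brunovsk\'y
form. For covariances, sufficient conditions for constrained reachability in
discrete time appear in \cite{RJH}. To our knowledge, no criterion was
available for steering over every horizon in a general convex set.

Below, the system is time-invariant, the input is unconstrained, and the
constraint set is open and convex. We first define a recursion on subspaces.
Section~\ref{sec:limit} derives a speed limit from any nonzero limit of the
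recursion, and Section~\ref{sec:induction} develops the induction.
Section~\ref{sec:general} combines the two. It finds the largest cone of
directions that can be added to the input without changing any reachable
set (Theorem~\ref{thm:cone}), and shows that steering over every horizon is
equivalent to global flatness (Theorem~\ref{thm:test}).
Section~\ref{sec:lyap} solves the recursion for \eqref{eq:lyap}, for output
variance bounds with any number of inputs (Theorem~\ref{thm:caps}) and for
all open convex constraints with a controllable single-input pair
(Theorem~\ref{thm:single}).

Several of the ideas have precedents. Subspace recursions decide small-time
controllability under input constraints \cite{Bi,Ve}, and enlarging the set
of control directions is the saturation method of geometric control
\cite{Ju}. Flatness is due to \cite{FLMR}, and particular classes of
constraints are removed by changes of variables in \cite{GP}.

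\subsection{A recursion on subspaces}

Consider, on a finite-dimensional Euclidean space $E\neq\{0\}$, the system
\begin{equation}
  \dot x=Fx+Gu+q,
  \label{eq:sys}
\end{equation}
where $F$ and $G$ are constant linear maps, $q\in E$ is constant, and $u$
ranges over a finite-dimensional Euclidean space. Throughout,
$\Omega\subset E$ is nonempty, open, and convex. A \emph{trajectory} is an
absolutely continuous solution of \eqref{eq:sys} with integrable $u$.
Following the usage in \cite{AG}, we call \eqref{eq:sys} \emph{strongly
controllable in $\Omega$} if, for all $T>0$ and $x_0,x_T\in\Omega$, some
trajectory $x:[0,T]\to\Omega$ joins $x_0$ to $x_T$.

The barrier cone of $\Omega$ is the convex cone
\[
  \barr\Omega:=\{N\in E\mid \textstyle\sup_{x\in\Omega}\ip Nx<\infty\}.
\]
To a subspace $Z\subset E$ we associate the convex cone
\[
  P(Z):=\{p\in Z\mid G^*p=0,\ F^*p\in Z+\barr\Omega\},
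\]
and we define
\begin{equation}
  Z_0:=E,\qquad Z_{k+1}:=\spn P(Z_k).
  \label{eq:rec}
\end{equation}
These subspaces decrease, and reach a limit $Z_\star=Z_\nu$ after
$\nu\leq\dim E$ steps. Since $P(Z)$ is monotone in $Z$,
\begin{equation}
  \spn P(Z)=Z\quad\Longrightarrow\quad Z\subset Z_\star .
  \label{eq:max}
\end{equation}
Finally, introduce the closed convex cone
\[
  \mathcal D:=\{w\in E\mid \ip pw\leq0\ \text{for all }p\in P(Z_\star)\}.
\]
It equals $E$ exactly when $Z_\star=\{0\}$. None of these objects depends
on $q$.

Let $\mathcal C$ be the controllable subspace of $(F,G)$. Its orthogonal
complement is $F^*$-invariant and annihilated by $G^*$, so \eqref{eq:max}
gives $\mathcal C^\perp=P(\mathcal C^\perp)\subset P(Z_\star)$. With
$\range(\cdot)$ and $\Null(\cdot)$ denoting range and null space, we obtain
\begin{equation}
  \range(G)\subset\mathcal D\subset\mathcal C .
  \label{eq:sandwich}
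\end{equation}
The first inclusion is an equality for bounded $\Omega$. The second is an
equality for $\Omega=E$, where \eqref{eq:rec} is the Kalman test.

\section{The obstruction to fast steering}\label{sec:limit}

Each element of $P(Z_\star)$ gives a one-sided differential inequality.
Because these elements span $Z_\star$, the inequalities form a closed
system, which can be integrated from both ends of the interval.

\begin{proposition}\label{prop:limit}
There are $T_0>0$ and, for each $p\in P(Z_\star)$, a constant $c_p$ such
that every trajectory $x:[0,T]\to\overline\Omega$ with $T\leq T_0$ satisfies
\begin{equation}
  \ip p{x(T)-x(0)}\leq c_pT\bigl(1+|x(0)|+|x(T)|\bigr).
  \label{eq:limit}
\end{equation}
\end{proposition}

\begin{proof}
We may assume $Z_\star\neq\{0\}$. Choose a basis $(p_i)$ of $Z_\star$ inside
$P(Z_\star)$ and put $\|x\|_\star:=\max_i|\ip{p_i}x|$. For
$p\in P(Z_\star)$, write $F^*p=r+N$ with $r\in Z_\star$ and
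$N\in\barr\Omega$. As $G^*p=0$, there is $a_p>0$ such that, almost
everywhere along any trajectory in $\overline\Omega$,
\begin{equation}
  \tfrac{d}{dt}\ip px=\ip rx+\ip Nx+\ip pq\leq a_p(1+\|x\|_\star).
  \label{eq:oneside}
\end{equation}
Let $a:=\max_i a_{p_i}$ and $M:=1+\max_t\|x(t)\|_\star$. Integration over
$[0,t]$ and over $[t,T]$ yields
\[
  \ip{p_i}{x(T)}-aTM\leq\ip{p_i}{x(t)}\leq\ip{p_i}{x(0)}+aTM .
\]
Hence $M\leq1+\|x(0)\|_\star+\|x(T)\|_\star+aTM$. For
$T\leq T_0:=1/(2a)$, it follows that
$M\leq2(1+\|x(0)\|_\star+\|x(T)\|_\star)$. Integrating \eqref{eq:oneside}
over $[0,T]$ now gives \eqref{eq:limit}.
\end{proof}

\section{The induction over a convex set}\label{sec:induction}

In \cite{Add}, a Schur complement is kept positive by writing it as an
exponential. Our first lemma supplies such a free coordinate on the fibers
of any convex set. It uses a variant of the integral behind the universal
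barrier \cite{NN}. A convex set is \emph{relatively open} if it is open in
its affine hull, a property that passes to affine images.

\begin{lemma}\label{lem:fiber}
Let $\mathcal X$ be a nonempty relatively open convex set, $L$ a linear map,
and $d:=\dim\mathcal X-\dim L\mathcal X$. There is a map
$\eta:\mathcal X\to\R^d$ such that
$(L,\eta):\mathcal X\to L\mathcal X\times\R^d$ is a real-analytic
diffeomorphism.
\end{lemma}

\begin{proof}
After a translation, $0\in\mathcal X$ and $\mathcal X$ is open in
$V:=\spn\mathcal X$. If $\mathcal X=V$, set $f(z):=|z|^2$. Otherwise, the
polar set
\[
  \mathcal X^\circ:=\{\theta\in V\mid\ip\theta z\leq1
  \text{ for all }z\in\mathcal X\}
\]
is compact and convex, of some dimension $e\geq1$. Let $b$ be the maximum of
$|\theta|$ on it. The $b$-Lipschitz function
\[
  \delta(z):=\min_{\theta\in\mathcal X^\circ}(1-\ip\theta z)
\]
takes values in $(0,1]$ on $\mathcal X$ and vanishes on its boundary. Using
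$e$-dimensional Lebesgue measure, define
\[
  f(z):=|z|^2+\int_{\mathcal X^\circ}(1-\ip\theta z)^{-e-1}\,d\theta .
\]
Let $\theta_z$ attain $\delta(z)$ and let
$\epsilon:=\delta(z)/(1+b|z|)$. On the subset
$(1-\epsilon)\theta_z+\epsilon\mathcal X^\circ$ of $\mathcal X^\circ$ we have
$1-\ip\theta z\leq2\delta(z)$. Thus, for some $c>0$,
\begin{equation}
  f(z)\geq|z|^2+c\,\delta(z)^{-1}(1+b|z|)^{-e}.
  \label{eq:blowup}
\end{equation}

In both cases $f$ is analytic on $\mathcal X$, $\nabla^2f\succeq2I$, and
$f-\ip h\cdot$ has compact sublevel sets in $\mathcal X$ for every $h\in V$.
Let $\eta(z)$ be the orthogonal projection of $\nabla f(z)$ onto
$V_0:=V\cap\Null(L)\cong\R^d$. For $y\in L\mathcal X$ and $h\in V_0$, the
equations $Lz=y$, $\eta(z)=h$ say that $z$ is a critical point of
$f-\ip h\cdot$ on the fiber over $y$. There is exactly one such point,
namely the minimizer, so $(L,\eta)$ is bijective.

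Relative to $V=V_0^\perp\oplus V_0$, the Jacobian of $(L,\eta)$ is block
triangular. One diagonal block is the isomorphism $L:V_0^\perp\to LV$ and the
other is $\succeq2I$. The analytic inverse function theorem completes the
proof.
\end{proof}

Let $\pi_k$ be the orthogonal projection onto $Z_k$. The positions and
velocities that are possible at level $k$ form the relatively open convex
set
\[
  \mathcal G_k:=\{(\pi_kx,\pi_k(Fx+Gu+q))\mid x\in\Omega,\ u\text{ arbitrary}\}.
\]

\begin{lemma}\label{lem:rec}
If $w\in Z_k$ and $\ip pw\leq0$ for all $p\in P(Z_k)$, then
$\mathcal G_k+(0,w)\subset\mathcal G_k$.
\end{lemma}

\begin{proof}
For $p,r\in Z_k$, the functional $(z,v)\mapsto\ip pv-\ip rz$ takes on
$\mathcal G_k$ the values
\[
  \ip{F^*p-r}x+\ip{G^*p}u+\ip pq .
\]
If these are bounded above, then $p\in P(Z_k)$. Hence every closed
half-space of $Z_k\times Z_k$ that contains $\mathcal G_k$ is mapped into
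itself by adding $(0,2w)$, and so is $\overline{\mathcal G}_k$. For
$\gamma\in\mathcal G_k$, the point $\gamma+(0,w)$ is therefore the midpoint
of $\gamma$ and a point of $\overline{\mathcal G}_k$. It belongs to
$\mathcal G_k$ by \cite[Theorem~6.1]{Ro}.
\end{proof}

On an interval $I$ of positive length, let $\mathcal T_k$ be the set of
$C^\infty$ curves $z:I\to Z_k$ with $(z,\dot z)\in\mathcal G_k$ at all
times. In particular, $\mathcal T_0$ consists of the smooth trajectories in
$\Omega$. Each of them is produced by the smooth control
$G^\dagger(\dot x-Fx-q)$, where $G^\dagger$ is the pseudoinverse.

\begin{proposition}\label{prop:param}
There are $d\geq0$ and a real-analytic map $H:\Omega\to\R^d$ such that, on
every interval $I$,
\begin{equation}
  x\longmapsto(\pi_\nu x,H(x))
  \label{eq:bij}
\end{equation}
is a bijection from $\mathcal T_0$ onto
$\mathcal T_\nu\times C^\infty(I,\R^d)$. If $Z_\star=\{0\}$, then
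$d=\rank G$, and $x$ is recovered from $h=H(x)$ by
\begin{equation}
  x=\Psi(h,\dot h,\ldots,h^{(\nu-1)}),
  \label{eq:flat}
\end{equation}
where $\Psi:\R^{d\nu}\to\Omega$ is real-analytic.
\end{proposition}

\begin{proof}
Fix $k<\nu$ and consider the relatively open convex set
\[
  \mathcal H_k:=\{(z,\pi_{k+1}v)\mid(z,v)\in\mathcal G_k\}.
\]
Lemma~\ref{lem:rec} applies to every $w\in Z_k\cap Z_{k+1}^\perp$. Hence,
for $z,v\in Z_k$,
\begin{equation}
  (z,v)\in\mathcal G_k\iff(z,\pi_{k+1}v)\in\mathcal H_k .
  \label{eq:product}
\end{equation}
The linear map $(z,v)\mapsto(\pi_{k+1}z,v)$ sends $\mathcal H_k$ onto
$\mathcal G_{k+1}$. By Lemma~\ref{lem:fiber}, there are analytic maps
$\eta_k:\mathcal H_k\to\R^{d_k}$ and
$\psi_k:\mathcal G_{k+1}\times\R^{d_k}\to Z_k$ such that
$z=\psi_k(y,v,h_k)$ is the unique solution of
\[
  (z,v)\in\mathcal H_k,\qquad\pi_{k+1}z=y,\qquad\eta_k(z,v)=h_k .
\]

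If $z\in\mathcal T_k$, then $y:=\pi_{k+1}z$ lies in $\mathcal T_{k+1}$ and
$h_k:=\eta_k(z,\dot y)$ is smooth. Conversely, take any
$y\in\mathcal T_{k+1}$ and any smooth $h_k$, and set
\begin{equation}
  z:=\psi_k(y,\dot y,h_k).
  \label{eq:lift}
\end{equation}
This curve is smooth and $\pi_{k+1}z=y$, so
$(z,\pi_{k+1}\dot z)=(z,\dot y)\in\mathcal H_k$. By \eqref{eq:product},
$z\in\mathcal T_k$. The two constructions are inverse to each other, and
identify $\mathcal T_k$ with $\mathcal T_{k+1}\times C^\infty(I,\R^{d_k})$.

Compose these bijections for $k=0,\ldots,\nu-1$. Since $\pi_{k+1}G=0$, along
a trajectory we have
\[
  h_k=\eta_k\bigl(\pi_kx,\pi_{k+1}(Fx+q)\bigr)=:H_k(x),
\]
and $H_k$ is analytic on all of $\Omega$. This proves the first claim with
$H:=(H_0,\ldots,H_{\nu-1})$.

Suppose now that $Z_\star=\{0\}$, so that $\mathcal G_\nu$ is a point and
$\mathcal T_\nu=\{0\}$. By \eqref{eq:product},
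\[
  d_k=(\dim\mathcal G_k-\dim Z_k)-(\dim\mathcal G_{k+1}-\dim Z_{k+1}).
\]
These numbers add up to $\dim\mathcal G_0-\dim E=\rank G$. Descending
induction in \eqref{eq:lift} expresses $\pi_kx$ as an analytic function of
$h,\ldots,h^{(\nu-1-k)}$. The compositions involved are defined for all
values of these arguments, because every jet is the jet of a smooth $h$.
The case $k=0$ is \eqref{eq:flat}.
\end{proof}

\begin{remark}
For \eqref{eq:lyap} with a chain of integrators and $\Omega=\Spp$, the
projection $\pi_k$ extracts the leading block of order $n-k$. The fibers in
Lemma~\ref{lem:fiber} are then the half-lines on which a Schur complement is
positive. Up to the choice of coordinate on these half-lines,
\eqref{eq:lift} is the induction step of \cite{Add}.
\end{remark}

\section{Steering a general linear system}\label{sec:general}

We first show that the directions in $\mathcal D$ may be used as if they
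were inputs, with no error at the endpoints and no loss of time.

\begin{theorem}\label{thm:cone}
Let $T>0$, and suppose that an absolutely continuous curve
$x:[0,T]\to\Omega$ from $x_0$ to $x_T$ satisfies
\begin{equation}
  \dot x-Fx-q\in\mathcal D\quad\text{almost everywhere}.
  \label{eq:virtual}
\end{equation}
Then a trajectory of \eqref{eq:sys} in $\Omega$ joins $x_0$ to $x_T$ over
$[0,T]$, with a $C^\infty$ control whose finite endpoint jets may be
prescribed arbitrarily. Every cone that has this property for all $T>0$ is
contained in $\mathcal D$.
\end{theorem}

\begin{proof}
Let $w:=\dot x-Fx-q$. Truncation and mollification give
$\mathcal D$-valued functions $w_j\in C_c^\infty(0,T)$ with $w_j\to w$ in
$L^1$. Choose smooth controls $u_j\to0$ in $L^1$ that have the prescribed
jets, and solve
\[
  \dot x_j=Fx_j+q+w_j+Gu_j,\qquad x_j(0)=x_0 .
\]
The error $x_j(T)-x_T$ tends to zero, and lies in $\mathcal C$ by
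\eqref{eq:sandwich}. The map $u\mapsto\int_0^Te^{F(T-t)}Gu\,dt$ sends
$C_c^\infty(0,T)$ onto a dense subspace of $\mathcal C$, hence onto
$\mathcal C$. Using a fixed linear right inverse, we correct $u_j$ so that
$x_j(T)=x_T$. This preserves both the jets and the convergence $u_j\to0$.
Since $x_j\to x$ uniformly, we can fix $j$ with $x_j([0,T])\subset\Omega$.

By Lemma~\ref{lem:rec}, applied with $k=\nu$ to $\pi_\nu w_j(t)$, the curve
$\pi_\nu x_j$ belongs to $\mathcal T_\nu$. Proposition~\ref{prop:param}
provides $\tilde x\in\mathcal T_0$ with
\[
  \pi_\nu\tilde x=\pi_\nu x_j,\qquad H(\tilde x)=H(x_j).
\]
Near each endpoint, $w_j$ vanishes and $x_j$ is itself a smooth trajectory.
Injectivity of \eqref{eq:bij} forces $\tilde x=x_j$ there. The smooth control
$u_j+G^\dagger(\dot{\tilde x}-F\tilde x-q-Gu_j)$ produces $\tilde x$ and
agrees with $u_j$ near both endpoints.

For the last claim, suppose that a cone contains some $w\notin\mathcal D$,
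and choose $p\in P(Z_\star)$ with $\ip pw>0$. Fix $x_0\in\Omega$ and scale
$w$ so that $x_0+w\in\Omega$. On $[0,T]$, the solution of
$\dot x=Fx+q+w/T$ from $x_0$ equals $x_0+tw/T+O(T)$. For small $T$ it stays
in $\Omega$, and its endpoints violate \eqref{eq:limit}.
\end{proof}

Call $x$ an \emph{equilibrium} if $Fx+q\in\range(G)$. The positive-definite
equilibria of \eqref{eq:lyap} are the covariances that a constant gain keeps
stationary. For equilibria in the interior of an arbitrary convex set, the
next statement decides whether the minimal time studied in \cite{LTZ} is
zero.

\begin{corollary}\label{cor:eq}
Let $x_0,x_T\in\Omega$ be equilibria. If $x_T-x_0\in\mathcal D$, then $x_0$
can be steered to $x_T$ within $\Omega$ over every horizon. Otherwise the
transfer is impossible, even within $\overline\Omega$, over all
sufficiently short horizons.
\end{corollary}

\begin{proof}
The segment from $x_0$ to $x_T$ consists of equilibria. In the first case,
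uniform motion along it satisfies \eqref{eq:virtual}. In the second, apply
Proposition~\ref{prop:limit}.
\end{proof}

We can now answer the question of the introduction.

\begin{theorem}\label{thm:test}
For the system \eqref{eq:sys} and a nonempty open convex set $\Omega$, the
following are equivalent.
\begin{enumerate}
\item[(a)] The system is strongly controllable in $\Omega$.
\item[(b)] The same holds with $C^\infty$ controls having arbitrarily
prescribed finite endpoint jets.
\item[(c)] $Z_\star=\{0\}$.
\item[(d)] The constrained system is globally flat. That is, with
$d=\rank G$, there are $\ell\geq1$ and real-analytic maps
$H:\Omega\to\R^d$ and $\Psi:\R^{d\ell}\to\Omega$ such that, on every
interval $I$, the map $x\mapsto H(x)$ is a bijection from the smooth
trajectories in $\Omega$ onto $C^\infty(I,\R^d)$, with inverse
$h\mapsto\Psi(h,\ldots,h^{(\ell-1)})$.
\end{enumerate}
\end{theorem}

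\begin{proof}
If (c) fails, there is a nonzero $p\in P(Z_\star)$. Take $x_0\in\Omega$ and
$\epsilon>0$ with $x_0+\epsilon p\in\Omega$. By \eqref{eq:limit}, the first
point cannot be steered to the second over short horizons. Thus (a) implies
(c). Under (c) we have $\mathcal D=E$, and Theorem~\ref{thm:cone}, applied to
a segment, gives (b) and hence (a).

Proposition~\ref{prop:param} shows that (c) implies (d). Finally, assume
(d). Every point of $\Omega$ lies on a short uncontrolled trajectory in
$\Omega$, so $\Psi$ is onto. Pick jets in $\Psi^{-1}(x_0)$ and
$\Psi^{-1}(x_T)$, and let $h$ be the Hermite polynomial with these jets at
$0$ and $T$. The corresponding trajectory proves (a).
\end{proof}

For constraints given by polynomial inequalities, which include linear
matrix inequalities, this last construction has polynomial cost.

\begin{proposition}\label{prop:cost}
Suppose that $Z_\star=\{0\}$ and that $\Omega$ is semialgebraic. There is
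$K>0$ such that any $x_0,x_T\in\Omega$ can be joined in $\Omega$, for every
$T\in(0,1]$, with
\[
  |u(t)|+\dist(x(t),\partial\Omega)^{-1}\leq c\,T^{-K},\qquad t\in[0,T],
\]
where $c$ depends on the endpoints but not on $T$.
\end{proposition}

\begin{proof}
For a relatively open convex set $\mathcal X$, put
$\kappa_{\mathcal X}(z):=2+|z|+1/\rho(z)$, where $\rho(z)\in(0,\infty]$ is
the distance to the relative boundary. Return to the proof of
Lemma~\ref{lem:fiber}. If $\mathcal X\neq V$, then $\delta\leq b\rho$. Also
$1/\delta\leq1+|z|/\rho$, because $(1+\rho/|z|)z\in\overline{\mathcal X}$
for $z\neq0$. Hence $f$ and each of its derivatives are bounded by powers of
$\kappa_{\mathcal X}$. By \eqref{eq:blowup}, $\kappa_{\mathcal X}$ is bounded
by a power of $2+f$. Both facts are obvious if $\mathcal X=V$.

Let $\mathcal X$ be semialgebraic. For large $\tau$, the function
\[
  \tau\longmapsto\sup_{\kappa_{L\mathcal X}(y)\leq\tau}\
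  \inf_{z\in\mathcal X,\ Lz=y}\kappa_{\mathcal X}(z)
\]
is finite, since the supremum is over a compact set and $L$ has a continuous
section. It is semialgebraic, and so grows at most polynomially
\cite[Section~2.6]{BCR}. The fiber over $y$ thus contains a point $z'$ with
$\kappa_{\mathcal X}(z')$ bounded by a power of $\kappa_{L\mathcal X}(y)$.

Comparing the minimizer $z=(L,\eta)^{-1}(y,h)$ with $z'$, and using
$f(z)\geq|z|^2$, we get
\[
  \tfrac12f(z)\leq f(z')+|h||z'|+\tfrac12|h|^2 .
\]
Therefore $\kappa_{\mathcal X}(z)$ is bounded by a power of
$\kappa_{L\mathcal X}(y)+|h|$. The block-triangular form of the Jacobian and
the chain rule give a bound of the same kind for each derivative of
$(L,\eta)^{-1}$.

All the sets $\mathcal H_k$ are semialgebraic. The Hermite polynomial $h$
with fixed endpoint jets of order $\nu-1$ is $O(T^{-2\nu})$ on $[0,T]$,
together with all its derivatives. By \eqref{eq:product}, the curve
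\eqref{eq:lift} satisfies
$\kappa_{\mathcal G_k}(z,\dot z)\leq\kappa_{\mathcal H_k}(z,\dot y)+|\dot z|$.
Descending induction on $k$ now bounds both of these weights, and each
derivative of $z$, by constant multiples of powers of $1/T$. The exponents
do not depend on the endpoints. At $k=0$, the set $\mathcal H_0$ is the
graph of an affine map over $\Omega$ and $u=G^\dagger(\dot x-Fx-q)$, which
gives the claim.
\end{proof}

\begin{remark}\label{rem:example}
Consider $\dot x_1=x_2$, $\dot x_2=u_1$, $\dot x_3=u_2$ in
$\Omega=\{x_3>\cosh x_2\}$. Here $Z_1=\R e_1$, $F^*e_1=e_2$, and
$\barr\Omega=\{0\}\cup\{N\mid N_1=0,\ N_3<0\}$. Thus $Z_2=\{0\}$ and the
system is strongly controllable. The closure of $\barr\Omega$ contains
$\pm e_2$, so it cannot be used in \eqref{eq:rec}. Moreover, moving $x_1$ by
one unit in time $T$ forces $x_3$ above $\cosh(1/T)$. Hence
Proposition~\ref{prop:cost} does not extend to all convex sets.
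\end{remark}

\section{Return to the Lyapunov dynamics}\label{sec:lyap}

System \eqref{eq:lyap} has the form \eqref{eq:sys} on $E=\Sn$ with the trace
inner product, and
\[
  F^*X=A\T X+XA,\qquad G^*X=2XB .
\]
We use the fact that, for open convex sets with a common point
\cite[Corollary~16.4.1]{Ro},
\begin{equation}
  \barr(\Omega_1\cap\Omega_2)=\barr\Omega_1+\barr\Omega_2 .
  \label{eq:sum}
\end{equation}

\subsection{Bounds on output variances}

Let $\Omega_+\subset\Spp$ be open and convex, with
$\Omega_++\Spsd\subset\Omega_+$. Examples are $\Spp$ itself, a floor
$\Sigma\succ S$ with $S\succeq0$, and a lower bound on $\log\det\Sigma$.
Given $C\in\R^{l\times n}$ and a bounded open convex set
$\mathcal Y\subset\mathbb S^l$, let
\begin{equation}
  \Omega=\{\Sigma\in\Omega_+\mid C\Sigma C\T\in\mathcal Y\}.
  \label{eq:caps}
\end{equation}
This covers a matrix bound $C\Sigma C\T\prec\bar Y$ as well as separate upper
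bounds on the variances of the $l$ outputs. Define
\[
  \mathcal S_1:=\range(B),\qquad
  \mathcal S_{k+1}:=\mathcal S_k+A\bigl(\mathcal S_k\cap\Null(C)\bigr).
\]
The limit $\mathcal S_\star$ is the smallest conditioned-invariant subspace
containing $\range(B)$, familiar from geometric control \cite{TSH}. Let
$\Pi$ be the orthogonal projector onto $\mathcal S_\star^\perp$.

\begin{theorem}\label{thm:caps}
If the set \eqref{eq:caps} is nonempty, then
\[
  \mathcal D=\{\Delta\in\Sn\mid\Pi\Delta\Pi=0\}.
\]
System \eqref{eq:lyap} is strongly controllable in $\Omega$ if and only if
\begin{equation}
  \rank\begin{bmatrix}sI-A&B\\C&0\end{bmatrix}=n+\rank C
  \quad\text{for all }s\in\mathbb C .
  \label{eq:rosen}
\end{equation}
\end{theorem}

\begin{proof}
The barrier cone of $\Omega_+$ is $-\Spsd$. That of
$\{\Sigma\mid C\Sigma C\T\in\mathcal Y\}$ is the orthogonal complement of the
kernel of $\Sigma\mapsto C\Sigma C\T$. By \eqref{eq:sum},
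\[
  \barr\Omega=\{C\T\Lambda C-D\mid\Lambda\in\mathbb S^l,\ D\succeq0\}.
\]
We claim that $Z_k=\{X\mid X\mathcal S_k=0\}$ for $k\geq1$. This is clear for
$k=1$. Assume it for $k$, and let $X\in P(Z_k)$, so that
\[
  A\T X+XA=Y+C\T\Lambda C-D,\qquad Y\in Z_k,\quad D\succeq0 .
\]
For $v\in\mathcal S_k\cap\Null(C)$, evaluating both quadratic forms at $v$
gives $v\T Dv=0$, hence $Dv=0$. Applying both sides to $v$ then gives
$XAv=0$. Thus $X\mathcal S_{k+1}=0$.

Conversely, let $X\mathcal S_{k+1}=0$, and let $\Pi_k\in Z_k$ be the
orthogonal projector onto $\mathcal S_k^\perp$. The matrix $A\T X+XA$
annihilates $\mathcal S_k\cap\Null(C)=\Null(\Pi_k+C\T C)$. It is therefore
$\preceq\lambda(\Pi_k+C\T C)$ for large $\lambda$, and $X\in P(Z_k)$. So
$P(Z_k)$ is the subspace $\{X\mid X\mathcal S_{k+1}=0\}$. This proves the
claim and the formula for $\mathcal D$.

It remains to recall why $\mathcal S_\star=\R^n$ is equivalent to
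\eqref{eq:rosen}; see \cite{TSH}. Condition \eqref{eq:rosen} fails exactly
when, for some $s$, a complex vector $v\neq0$ satisfies $B\T v=0$ and
$(sI-A\T)v\in\range(C\T)$. On the other hand, $\mathcal S_\star^\perp$ is the
largest subspace $V\subset\Null(B\T)$ with $A\T V\subset V+\range(C\T)$. The
real and imaginary parts of such a $v$ span such a $V$. Conversely, a nonzero
such $V$ is invariant under $A\T-C\T L$ for some $L$, and a complex
eigenvector of the restriction provides $v$.
\end{proof}

For $C$ of full row rank, \eqref{eq:rosen} says that $(A,B,C)$ is right
invertible and has no invariant zeros. Neither the size of the bounds nor the
noise $Q$ plays a role. The case $C=0$ recovers \cite[Theorem~3]{CGP2} and
extends it to every $\Omega_+$. Whether or not \eqref{eq:rosen} holds,
Corollary~\ref{cor:eq} shows that two stationary covariances in $\Omega$ can
be joined arbitrarily fast exactly when $\Pi\Sigma_0\Pi=\Pi\Sigma_T\Pi$.

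\subsection{Arbitrary convex constraints with a single input}

Let $m=1$, let $(A,B)$ be controllable, and put
$g(s):=\operatorname{adj}(sI-A)B$. To $N\in\Sn$ associate the real polynomial
\[
  \varphi_N(\sigma,\omega):=g(\sigma-\mathrm i\omega)\T N\,
  g(\sigma+\mathrm i\omega).
\]
Call $N$ \emph{tame} if $\varphi_N$ is constant, or if the coefficient of the
highest power of $\omega$ in $\varphi_N$ is a negative number independent of
$\sigma$. The tame matrices form a convex cone. This cone contains $-\Spsd$,
since for $N\preceq0$ the polynomial $\varphi_N$ is a sum of terms
$-|f(\sigma+\mathrm i\omega)|^2$ with $f$ a real polynomial.

\begin{theorem}\label{thm:single}
Let $(A,B)$ be a controllable single-input pair, and let
$\Omega\subset\Spp$ be nonempty, open, and convex. Then \eqref{eq:lyap} is
strongly controllable in $\Omega$ if and only if every $N\in\barr\Omega$ is
tame. If $\Omega$ is cut out of $\Spp$ by finitely many inequalities
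$\operatorname{tr}(N_i\Sigma)<c_i$, this holds if and only if each $N_i$ is
tame.
\end{theorem}

\begin{proof}
As in the calculus of quadratic differential forms \cite{WT}, identify
$X\in\Sn$ with the symmetric polynomial $g(\zeta)\T Xg(\xi)$. Put
$\alpha:=\zeta+\xi$ and $\beta:=\zeta\xi$. Let $\mathcal Q_j$ be the space of
real symmetric polynomials of degree at most $j$ in each variable, with
$\mathcal Q_{-1}:=\{0\}$. The monomials $\alpha^a\beta^b$ with $a+b\leq j$
form a basis of it.

By controllability, the $n$ coefficient vectors of $g$ form a basis of
$\R^n$, and the leading one is $B$. Consequently $\Sn$ is identified with
$\mathcal Q_{n-1}$, and $\Null(G^*)$ with $\mathcal Q_{n-2}$. The cone
$\Spsd$ consists of the polynomials whose coefficient matrix in
$(\zeta,\xi)$ is positive semidefinite. Since
$Ag(s)=sg(s)-\det(sI-A)B$, the map $F^*$ acts on $\mathcal Q_{n-2}$ as
multiplication by $\alpha$.

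Order monomials first by the power of $\beta$ and then by the power of
$\alpha$. The polynomial $\varphi_N$ is obtained by substituting
$\alpha=2\sigma$ and $\beta=\sigma^2+\omega^2$. Hence $N$ fails to be tame
exactly when it is nonzero and its highest term $c\,\beta^J\alpha^k$
satisfies
\begin{equation}
  k\geq1,\qquad\text{or}\qquad k=0,\ J\geq1,\ c>0 .
  \label{eq:wild}
\end{equation}

Suppose that $Z_\star\neq\{0\}$, and let $\beta^j\alpha^i$ be the highest
monomial occurring in any of its elements. Since $P(Z_\star)$ spans
$Z_\star$, this monomial occurs in some $X\in P(Z_\star)$. Write
$\alpha X=Y+N$ with $Y\in Z_\star$ and $N\in\barr\Omega$. The highest
monomial of $N$ is $\beta^j\alpha^{i+1}$, so $N$ is not tame.

Conversely, let $N\in\barr\Omega$ satisfy \eqref{eq:wild}. Define
\[
  X_0:=N,\qquad X_{i+1}:=\bigl(X_i-X_i|_{\alpha=0}\bigr)/\alpha,
\]
and
\[
  Z:=\mathcal Q_{J-1}+\spn\{X_i\mid i\geq1\}\subset\mathcal Q_{n-2}.
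\]
By \eqref{eq:wild}, $Z\neq\{0\}$. The convex cone
$\mathcal W:=Z+\barr\Omega$ contains $-\Spsd$ and every $X_i$, $i\geq0$. We
make three observations.

First, each $X_i|_{\alpha=0}$ is a polynomial in $\beta$ of degree at most
$J$. Therefore, if $X\in\mathcal Q_{J-1}$ or $X=X_i$ with $i\geq1$, then
$\alpha X\in\mathcal W+\mathcal Q_J$.

Second, $X_k|_{\alpha=0}\in c\,\beta^J+\mathcal Q_{J-1}$. The element
$X^\sharp:=X_{k+1}/c$ of $Z$ thus satisfies
\[
  \alpha X^\sharp+\beta^J\in X_k/c+\mathcal Q_{J-1}\subset\mathcal W .
\]
Indeed, $X_k/c\in Z$ if $k\geq1$, and $X_0/c\in\barr\Omega$ if $c>0$.

Third, for $D\in\mathcal Q_J$ and all large $\lambda$, the polynomial
$\lambda(1+\beta+\cdots+\beta^J)-D$ has a positive-semidefinite coefficient
matrix. Hence $D-\lambda\beta^J\in\mathcal Q_{J-1}-\Spsd\subset\mathcal W$.

Together these give $\alpha(X+\lambda X^\sharp)\in\mathcal W$, that is,
$X+\lambda X^\sharp\in P(Z)$, for every $X$ in the first observation and all
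large $\lambda$. The choice $X=0$ shows that $X^\sharp\in P(Z)$. Thus $P(Z)$
spans $Z$, and $Z_\star\neq\{0\}$ by \eqref{eq:max}.

The first assertion now follows from Theorem~\ref{thm:test}. For the second,
\eqref{eq:sum} shows that $\barr\Omega$ is the convex cone generated by
$-\Spsd$ and the $N_i$.
\end{proof}

As an illustration, take the chain of integrators used in \cite{Add}, for
which $g(s)=(1,s,\ldots,s^{n-1})\T$. The entry $\Sigma_{ij}$, $i\leq j$,
corresponds to
\[
  \varphi=|s|^{2(i-1)}\operatorname{Re}s^{\,j-i},\qquad s=\sigma+\mathrm i\omega .
\]
The leading coefficient in $\omega$ is $(-1)^{(j-i)/2}$ if $j-i$ is even, and
a nonzero multiple of $\sigma$ if $j-i$ is odd. A family of strict bounds on
entries that is feasible in $\Spp$ therefore preserves strong controllability
exactly when
\begin{itemize}
\item every lower bound has $j-i\equiv0\pmod4$, and
\item every upper bound has $j-i\equiv2\pmod4$ or $i=j=1$.
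\end{itemize}

\begin{remark}
With two inputs, constraints can no longer be tested separately. For the pair
$(A,B)$ of Remark~\ref{rem:example}, an upper bound on the variance of $x_3$
satisfies \eqref{eq:rosen}, and so does an upper bound on the variance of
$x_2+x_3$. The two bounds together give
$\mathcal S_\star=\range(B)\neq\R^3$.
\end{remark}

\section{Conclusion}

An open convex state constraint on a linear time-invariant system with
unconstrained input either leaves a speed limit in force or can be removed by
a global flat parametrization. The recursion \eqref{eq:rec} decides between
the two, and the Schur-complement induction of \cite{Add} is the instance
that corresponds to the positive-definite cone. When a speed limit is
present, the value of the minimal time and controllability over long horizons
depend on more than the barrier cone, and we have not addressed them.

\begin{thebibliography}{99}

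\bibitem{HS} A.~Hotz and R.~E. Skelton, ``Covariance control theory,''
\emph{Int. J. Control}, vol.~46, pp.~13--32, 1987.

\bibitem{CGP1} Y.~Chen, T.~T. Georgiou, and M.~Pavon, ``Optimal steering of a
linear stochastic system to a final probability distribution, Part~I,''
\emph{IEEE Trans. Autom. Control}, vol.~61, pp.~1158--1169, 2016.

\bibitem{CGP2} Y.~Chen, T.~T. Georgiou, and M.~Pavon, ``Optimal steering of a
linear stochastic system to a final probability distribution, Part~II,''
\emph{IEEE Trans. Autom. Control}, vol.~61, pp.~1170--1180, 2016.

\bibitem{Add} Y.~Chen, T.~T. Georgiou, and M.~Pavon, ``Addendum to `Optimal
steering of a linear stochastic system to a final probability distribution,
Part~II','' arXiv:2610.40888, 2026.

\bibitem{AG} M.~Abdelgalil and T.~T. Georgiou, ``Collective steering in finite
time: Controllability on $\mathrm{GL}^+(n,\R)$,'' \emph{IEEE Trans. Autom.
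Control}, vol.~70, pp.~7554--7563, 2025.

\bibitem{LT} F.~Liu and P.~Tsiotras, ``Reachability and controllability
analysis of the state covariance for linear stochastic systems,''
\emph{Automatica}, 2026.

\bibitem{KV} M.~I. Krastanov and V.~M. Veliov, ``Local controllability of state
constrained linear systems,'' \emph{Acta Univ. Lodz. Folia Math.}, vol.~5,
1992.

\bibitem{Kr} M.~I. Krastanov, ``On the constrained small-time controllability
of linear systems,'' \emph{Automatica}, vol.~44, pp.~2370--2374, 2008.

\bibitem{HC} W.~P. M.~H. Heemels and M.~K. Camlibel, ``Controllability of
linear systems with input and state constraints,'' in \emph{Proc. IEEE Conf.
Decision and Control}, 2007.

\bibitem{KC} M.~D. Kaba and M.~K. Camlibel, ``A characterization of
controllability for discrete-time linear systems with convex constraints,''
arXiv:1812.01648.

\bibitem{LTZ} J.~Loh\'eac, E.~Tr\'elat, and E.~Zuazua, ``Minimal
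controllability time for finite-dimensional control systems under state
constraints,'' \emph{Automatica}, vol.~96, pp.~380--392, 2018.

\bibitem{RJH} A.~Rose, C.~Jewison, and J.~P. How, ``PRISM: Efficient and
locally optimal probabilistic planning with reachability guarantees,''
arXiv:2606.26413, 2026.

\bibitem{Bi} R.~M. Bianchini, ``Instant controllability of linear autonomous
systems,'' \emph{J. Optim. Theory Appl.}, vol.~39, pp.~237--250, 1983.

\bibitem{Ve} V.~M. Veliov, ``On the controllability of control constrained
linear systems,'' \emph{Math. Balkanica (N.S.)}, vol.~2, pp.~147--155, 1988.

\bibitem{Ju} V.~Jurdjevic, \emph{Geometric Control Theory}. Cambridge Univ.
Press, 1997.

\bibitem{FLMR} M.~Fliess, J.~L\'evine, P.~Martin, and P.~Rouchon, ``Flatness
and defect of non-linear systems: Introductory theory and examples,''
\emph{Int. J. Control}, vol.~61, pp.~1327--1361, 1995.

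\bibitem{GP} K.~Graichen and N.~Petit, ``Incorporating a class of constraints
into the dynamics of optimal control problems,'' \emph{Optim. Control Appl.
Methods}, vol.~30, pp.~537--561, 2009.

\bibitem{NN} Y.~Nesterov and A.~Nemirovskii, \emph{Interior-Point Polynomial
Algorithms in Convex Programming}. SIAM, 1994.

\bibitem{Ro} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton Univ. Press,
1970.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic
Geometry}. Springer, 1998.

\bibitem{TSH} H.~L. Trentelman, A.~A. Stoorvogel, and M.~Hautus, \emph{Control
Theory for Linear Systems}. Springer, 2001.

\bibitem{WT} J.~C. Willems and H.~L. Trentelman, ``On quadratic differential
forms,'' \emph{SIAM J. Control Optim.}, vol.~36, pp.~1703--1749, 1998.

\end{thebibliography}

\end{document}
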